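# Linear Policies Are No Stronger than Finite-State Controllers in the Long Run

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear policies are the counterpart, for agents, of linear predictive state representations (PSRs). They can track quantities that no finite automaton can track. We show that this gives them no long-run advantage in any linear PSR. The expected limiting frequencies of a linear policy are *exactly* those of a finite mixture of deterministic finite-state controllers. In particular, for every reward on actions and observations, some deterministic finite-state controller earns at least as much. No ergodicity is assumed, and the result holds even in PSRs where finite memory is far from optimal.

## 1. Introduction

An agent that cannot see the state of its environment must act on some summary of its history. The usual summary is the state of a finite automaton, and the resulting policy is a finite-state controller (Hansen, 1997).

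For models of the environment, finite state is a real restriction. Linear PSRs and observable operator models describe processes that no finite hidden Markov model generates (Jaeger, 2000; Littman et al., 2001). Wiewiora (2005) carried the same idea over to the agent. He defined policies of finite rank, showed that coupling one to a PSR gives a process of finite rank, and showed that the long-run averages of this process converge. These *linear policies* include all randomized finite-state controllers and all agents with a finite-dimensional quantum memory. It is natural to ask whether they can produce any long-run averages that finite-state controllers cannot.

Several earlier results bear on this question. In a finite, fully observed Markov decision process, every achievable frequency vector is a mixture of those of deterministic stationary policies (Derman, 1970). For partially observed processes (POMDPs), Chatterjee et al. (2022) prove that finite-state controllers come arbitrarily close to the optimal average reward. Their result allows an error, and its proof uses the finiteness of the hidden state space. Main and Randour (2025) match expected payoff vectors exactly by mixing finitely many deterministic policies, but these policies may need infinite memory. Cifuentes et al. (2026) show that quantum automata predict a fixed sequence no better than deterministic automata do in the limit of many states. In that setting actions have no effect on the environment.

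In this work, we answer the question for every linear PSR, with no error term. Whatever expected frequencies a linear policy produces, the same frequencies result from drawing one of finitely many deterministic finite-state controllers at the start and running it forever (Theorem 4). To our knowledge, the exact statement is new even for POMDPs, and for PSRs even the approximate statement is new. It cannot be deduced from near-optimality of finite memory, which fails for PSRs (Section 6).

The obvious construction rounds the state of the linear policy to a finite set. The difficulty is that rounding must be repeated forever, and each small error might cause irreversible harm. We show that all the properties which rounding has to preserve reduce to finitely many conditions on the policy's state alone.

### 1.1. Environments and Policies

Let $\mathcal A$ and $\mathcal O$ be finite sets of actions and observations, and let $\mathcal U=\mathcal A\times\mathcal O$. A history is a word $h\in\mathcal U^*$, and $\epsilon$ is the empty history.

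An *environment* is a function $x:\mathcal U^*\to[0,1]$ with $x(\epsilon)=1$ and $\sum_o x(hao)=x(h)$ for all $h,a$. The value $x(h)$ is the probability of the observations in $h$ when its actions are taken.

A *policy* is a function $b:\mathcal U^*\to[0,1]$ such that $b(\epsilon)=1$, the value $b(hao)=b(ha)$ does not depend on $o$, and $\sum_a b(ha)=b(h)$. A policy $\tau$ *follows* $b$ if $\tau(h)>0$ implies $b(h)>0$.

For a function $f$ on histories, $f(h\,\cdot)$ denotes the function $h'\mapsto f(hh')$. When $f(h)>0$ we write $f_h=f(h\,\cdot)/f(h)$. The *rank* of $f$ is the dimension of the span of all $f(h\,\cdot)$. Linear PSRs are the environments of finite rank, and linear policies are the policies of finite rank. (Wiewiora cuts a policy's histories after an action. This does not affect whether the rank is finite.)

A *controller* has finitely many states, an initial state, an action for each state, and a next state for each state and observation. Controllers in this paper are always deterministic. Every controller is a linear policy.

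### 1.2. Frequencies and Rewards

The pointwise product $P=xb$ defines a probability measure on infinite sequences $u_1u_2\ldots$, called the *coupled process*. We write $h_n=u_1\ldots u_n$. The limiting frequency vector $L\in\mathbb R^{\mathcal U}$ and its expectation are

$$L(u)=\lim_{n\to\infty}\frac1n\,\#\{t\le n:u_t=u\},\qquad g(x,b)=g(P)=\int L\,dP .$$

A *reward* is a vector $r\in\mathbb R^{\mathcal U}$, and $r\cdot g(x,b)$ is the *gain*. The average of $r$ along a history $h$ is written $\bar r(h)$. Rewards are thus functions of what the agent does and sees.

## 2. Linear States

Fix an environment $x_0$ of rank $k$ and a linear policy $b_0$. Let $X$ be the closed convex hull of all $(x_0)_h$, and let $B$ be that of all $(b_0)_h$. These are compact convex sets in finite-dimensional spaces. They consist of environments and policies respectively, and they are closed under conditioning on histories.

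A set of pairs $Z\subseteq X\times B$ is *stable* if $(x,b)\in Z$ and $x(h)b(h)>0$ imply $(x_h,b_h)\in Z$.

On the span of $X$ we use the norm

$$\|x\|=\sup_{n,\tau}\sum_{|h|=n}\tau(h)\,|x(h)|,$$

where $\tau$ ranges over all policies. The norm on the span of $B$ is defined in the same way, with environments in place of $\tau$. The distance between two pairs is the larger of the two distances. Measures carry the total variation norm, so $\|x\tau\|\le\|x\|$.

Let $\hat x$ be a relative interior point of a finite-dimensional compact convex set of nonnegative functions. Then there is a constant $C$ with $x\le C\hat x$ for every member $x$ of the set. We call such a point *dominating*. Fix dominating points $\hat x\in X$ and $\hat b\in B$, and put $\hat P=\hat x\hat b$.

Let $\mathcal P=\{xb:x\in X,\ b\in B\}$. All its members are bounded by one multiple of $\hat P$, and its span $\mathcal L$ is finite-dimensional.

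### 2.1. Rectangles

**Definition 1** *A rectangle is a set $(X\cap V)\times(B\cap W)$, where $V$ and $W$ are linear subspaces. Its policy side is $B\cap W$. A set is rectangular if it is a finite union of rectangles.*

Inside a rectangle, we can replace the policy without knowing the state of the environment. Finite unions of subspaces also play a central role in work of Bell and Smertnig (2021) on weighted automata.

Rectangular sets are closed under finite unions and finite intersections. They are also Zariski closed, meaning that they are cut out of $X\times B$ by polynomial equations. By Hilbert's basis theorem, any intersection of Zariski closed sets equals a finite subintersection. Hence *arbitrary intersections of rectangular sets are rectangular*.

**Theorem 1** *For each history $h$, let $e_h$ be a linear functional on the span of $X$. Suppose that $|e_h(x)|\le Cx(h)$ for all $h$ and all $x\in X$. Then the pairs satisfying*

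$$\lim_{n\to\infty}\sum_{|h|=n}b(h)\,|e_h(x)|=0$$

*form a rectangular set.*

**Proof:** Let $f_h(b)=b(h)$. Norm the functionals $e_h$ and $f_h$ by their largest absolute values on $X$ and $B$. By domination, $\|e_h\|\,\|f_h\|\le C'\hat P(h)$ for a constant $C'$.

Let $\mu_n$ put mass $\|e_h\|\,\|f_h\|$ at the point $(e_h/\|e_h\|,\,f_h/\|f_h\|)$ for each $h$ of length $n$, omitting zero masses. These measures live on a compact product of spheres and have total mass at most $C'$. The sum in the statement equals $\int|e(x)f(b)|\,d\mu_n(e,f)$.

By weak compactness, this tends to zero if and only if the integral vanishes for every subsequential weak limit $\mu$ of $(\mu_n)$. That holds if and only if $e(x)f(b)=0$ for every $(e,f)$ in the support of every such $\mu$. Each condition $e(x)f(b)=0$ defines a union of two rectangles, and our set is the intersection of these unions. $\square$

**Corollary 1** *For any measurable event $\Phi$, the pairs with $xb(\Phi)=0$ form a rectangular set.*

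**Proof:** Choose events $\Phi_n$ determined by $h_n$ with $\hat P(\Phi\triangle\Phi_n)\to0$. By domination, $xb(\Phi_n)\to xb(\Phi)$ for every pair. Apply Theorem 1 with $e_h(x)=x(h)$ if $h$ lies in $\Phi_{|h|}$, and $e_h=0$ otherwise. $\square$

## 3. Limit Properties

We begin with the standard ergodic theory of finite-rank processes (Wiewiora, 2005; Faigle & Schönhuth, 2007), in the form that we need.

Let $\theta$ be the shift on sequences. An event $I$ is *invariant* if $\theta^{-1}I=I$. The shift acts on $\mathcal L$ by $SP=\sum_uP(u\,\cdot)$. This operator does not increase total variation. Its Cesàro averages therefore converge to a projection $\Pi$, and $\mathrm{Id}-S+\Pi$ is invertible.

For $P\in\mathcal P$, the measure $\Pi P$ is stationary and agrees with $P$ on invariant events. By Birkhoff's theorem, $L$ exists almost surely under $\Pi P$, and hence under $P$. The same argument applies to any environment and policy of finite rank.

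Write $r(P)=\sum_uP(u)r(u)$, so that $r(\Pi P)=r\cdot g(P)$. The *bias* is

$$\beta_r(P)=r\big((\mathrm{Id}-S+\Pi)^{-1}P\big).$$

It is linear in $r$ and in $P$, and it satisfies

$$\beta_r(P)=r(P)-r\cdot g(P)+\beta_r(SP).\tag{1}$$

**Lemma 1** *There are finitely many disjoint invariant events $I_j$ of positive $\hat P$-probability such that every invariant event is a union of some of them, up to a $\hat P$-null set. On $I_j$, the vector $L$ almost surely equals a constant $\gamma_j$. The sets*

$$R_j=\{(x,b):xb(I_j)=1\}$$

*are nonempty, disjoint, stable and rectangular. For every pair $(x,b)$, the distance from $(x_{h_n},b_{h_n})$ to $R_j$ tends to zero $xb$-almost surely on $I_j$.*

**Proof:** For $P\in\mathcal P$ and invariant $I$, Lévy's zero-one law gives

$$P_{h_n}(I)=P(I\mid h_n)\to 1_I\quad\text{almost surely.}\tag{2}$$

Take $m$ disjoint invariant events of positive $\hat P$-probability. By (2), each has probability above $1/2$ under some $\hat P_h$. The resulting $m\times m$ matrix of probabilities is strictly diagonally dominant, so $m\le\dim\mathcal L$.

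The invariant $\sigma$-algebra is therefore finite modulo null sets. Let the $I_j$ be its atoms. Since $L$ is invariant, it is almost surely constant on each.

The sets $R_j$ are clearly disjoint and stable, and they are rectangular by Corollary 1. Their nonemptiness and the last claim follow from (2), because $xb(I_j)$ is continuous on the compact set $X\times B$. $\square$

We call the $I_j$ *classes*. The next lemma shows that much smaller subsets of $R_j$ also attract the whole class.

**Lemma 2** *Let $T\subseteq R_j$ be nonempty, closed and stable. Suppose that membership of $(x,b)$ in $T$ depends only on $xb$. Then for every $\eta>0$,*

$$xb\big(I_j\text{ occurs and }(x_{h_n},b_{h_n})\text{ is farther than }\eta\text{ from }T\big)\to0$$

*uniformly on $X\times B$. Any finitely many such subsets of $R_j$ have a common point.*

**Proof:** Let $\mathcal T=\{xb:(x,b)\in T\}$. By compactness, a sequence of pairs approaches $T$ exactly when the sequence of their products approaches $\mathcal T$.

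We use the theorem of Blackwell and Dubins (1962): if $P\ll\hat P$, then $\|P_{h_n}-\hat P_{h_n}\|\to0$ almost surely under $P$.

Let $\Omega$ be the event that $\hat P_{h_n}$ is defined for all $n$ and approaches $\mathcal T$. Apply the theorem to $P=\hat P_u$. For $\hat P_u$-almost every sequence $\omega$, it shows that $u\omega\in\Omega$ if and only if $\omega\in\Omega$. So $\Omega$ and $\theta^{-1}\Omega$ differ by a $\hat P$-null set. Since $S\hat P\ll\hat P$, the event $\Omega$ agrees almost surely with the invariant event $\limsup_n\theta^{-n}\Omega$.

Now take $P\in\mathcal T$. Stability and the same theorem give $P(\Omega)=1$. Also $P(I_j)=1$, so $\hat P(\Omega\cap I_j)>0$. By Lemma 1, $\Omega$ contains almost all of $I_j$.

Thus, almost surely on $I_j$, every limit point of $(\hat x_{h_n},\hat b_{h_n})$ lies in $T$. This proves the claim about common points.

For uniformity, let $P\in\mathcal P$, $\rho=dP/d\hat P$ and $\rho_n=E_{\hat P}[\rho\mid h_n]$. Then

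$$E_P\|P_{h_n}-\hat P_{h_n}\|=E_{\hat P}|\rho-\rho_n|.$$

The right side tends to zero by martingale convergence. It does so uniformly, since $\rho$ ranges over a bounded subset of a finite-dimensional space. By domination, $\hat P_{h_n}$ also approaches $\mathcal T$ on $I_j$ in $P$-probability, uniformly in $P$. Together these give the first claim. $\square$

## 4. Indifference

When a policy randomizes between actions of unequal worth, we can improve on it, and the improvement will pay for rounding errors. The delicate case arises when all the actions it uses are equally good. There is then no slack, and rounding must cost nothing.

Let $s\in\mathbb R^{\mathcal U}$, and let $H$ be a linear functional on $\mathcal L$. For $P\in\mathcal P$, put $P(a)=\sum_oP(ao)$ and define the *advantage*

$$A_a(P)=\sum_o\big[P(ao)s(ao)+H(P(ao\,\cdot))\big]-P(a)H(P).$$

If $P(a)=0$, this is zero. Otherwise, $A_a(P)/P(a)$ is the expectation of $s(u_1)+H(P_{u_1})-H(P)$ when action $a$ is taken.

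**Definition 2** *A pair $(x,b)$ with $P=xb$ is $(s,H)$-indifferent if $A_a(P_h)=0$ for all $a$ and all $h$ with $P(h)>0$.*

Since $A_a$ is bounded and continuous, $P(h)A_a(P_h)$ extends continuously by zero to the case $P(h)=0$. So the indifferent pairs form a closed set. This set is stable, and membership depends only on $xb$.

**Theorem 2** *There are finitely many linear functionals $\ell_1,\ldots,\ell_p$ such that every $(s,H)$-indifferent pair satisfies $H(xb)=\ell_i(x)$ for some $i$.*

**Proof:** We first show that nearby policies have a common part. Let $b^0,\ldots,b^k\in B$ satisfy $\|b^i-b^0\|\le1/(2k)$. We construct a policy $\tau$ with $\tau\le2b^i$ for all $i$.

Set $w_n(h)=\min_ib^i(h)$ when $|h|=n$. For shorter histories set

$$w_n(h)=\sum_a\min_ow_n(hao).$$

Backward induction gives $w_n\le\min_ib^i$, and then $w_{n+1}\le w_n$. The minimizing observations define a deterministic environment $y$, and

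$$w_n(\epsilon)=\sum_{|h|=n}y(h)\min_ib^i(h)\ \ge\ 1-\sum_{i=1}^k\|b^i-b^0\|\ \ge\ \tfrac12 .$$

The limit $w=\lim_nw_n$ satisfies the same recursion. Let $\tau$ choose $a$ after $h$ with probability $\min_ow(hao)/w(h)$, and act arbitrarily if $w(h)=0$. By induction, $w(\epsilon)\tau(h)\le w(h)$. Hence $\tau\le2b^i$.

Next, let $(x,b)$ be indifferent, let $P=xb$, and let $\tau$ be a policy with $\tau\le2b$. Since $\tau$ follows $b$, indifference gives

$$H(P)=E_{x\tau}\Big[\sum_{t\le n}s(u_t)+H(P_{h_n})\Big]\quad\text{for every }n.$$

The evaluations at histories span the dual of $\mathcal L$. So $H$ is integration against a function $\varphi$ of finitely many steps, and $H(P_{h_n})=E_P[\varphi\circ\theta^n\mid h_n]$. With $\rho=d(x\tau)/dP$ and $\rho_n=E_P[\rho\mid h_n]$, we have

$$E_{x\tau}\big[\varphi\circ\theta^n-H(P_{h_n})\big]=E_P\big[(\rho-\rho_n)\,\varphi\circ\theta^n\big]\to0 .$$

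Therefore

$$H(xb)=\lim_{n\to\infty}E_{x\tau}\Big[\sum_{t\le n}s(u_t)+\varphi\circ\theta^n\Big].\tag{3}$$

Each expectation on the right is linear in $x$ and does not involve $b$.

Now cover $B$ by finitely many sets of diameter at most $1/(2k)$. Consider the indifferent pairs whose policy lies in one such set. Choose at most $k$ of them whose environments form a basis for the span of all their environments. Choose a linear $\ell$ with $\ell(x)=H(xb)$ on the chosen pairs.

Any further pair from the set shares a policy $\tau$ with the chosen ones. By (3), the linear relation among the environments also holds among the values of $H$. So $\ell(x)=H(xb)$ for that pair as well. $\square$

A *labeling* is a map $\lambda:\mathcal U^*\to\{1,\ldots,p\}$. It defines functionals $e_h(x)=\ell_{\lambda(h)}(x(h\,\cdot))$, which satisfy $|e_h(x)|\le Cx(h)$ on $X$. Let $Z_\lambda$ be the set of pairs such that, for all $h$ and $a$,

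$$b(ha)=0\quad\text{or}\quad e_h(x)=\sum_o\big[x(hao)s(ao)+e_{hao}(x)\big].\tag{4}$$

This set is an intersection of unions of two rectangles, so it is rectangular.

Call $\lambda$ *faithful* for $(x,b)$ if, with $P=xb$,

$$H(P(h\,\cdot))=b(h)\,e_h(x)\quad\text{for all }h.\tag{5}$$

Both (4) and (5) hold automatically when $P(h)=0$. By Theorem 2 and stability, every indifferent pair has a faithful labeling.

Substituting (5) into the definition of advantage shows that $P(h)A_a(P_h)$ is $b(ha)$ times the difference between the two sides of the equation in (4). So *a pair with a faithful labeling $\lambda$ is indifferent if and only if it lies in $Z_\lambda$*.

### 4.1. Indifference in Gain

Let $G_r$ be the set of indifferent pairs for $s=0$ and $H=r\cdot g$.

**Lemma 3** *The set $G_r$ is a finite union of rectangles, on each of which $r\cdot g(x,b)$ does not depend on $b$.*

**Proof:** In the Zariski topology, $G_r$ is a finite union of irreducible sets. Let $Z$ be one of them. For a fixed $h$, the $p$ possible values of $\lambda(h)$ in (5) give $p$ Zariski closed sets that cover $Z$. One of them must contain $Z$. Hence a single labeling $\lambda$ is faithful for all of $Z$.

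Let $Z'$ consist of the pairs in $Z_\lambda$ for which

$$\sum_{|h|=n}b(h)\,\big|e_h(x)-x(h)\bar r(h)\big|\to0.\tag{6}$$

By Theorem 1, $Z'$ is rectangular. For a pair in $Z$, the sum in (6) equals

$$E_P\big|E_P[r\cdot L\mid h_n]-\bar r(h_n)\big|,$$

which tends to zero. Thus $Z\subseteq Z'$.

Conversely, let $(x,b)\in Z'$. Iterating (4) and then using (6) gives

$$b(h)e_h(x)=\sum_{|h'|=n}b(hh')e_{hh'}(x)=\lim_{n\to\infty}\sum_{|h'|=n}P(hh')\,\bar r(hh')=r\cdot g(P(h\,\cdot)).$$

So $\lambda$ is faithful for $(x,b)$, and the pair is indifferent. Hence $Z'\subseteq G_r$. Taking $h=\epsilon$ shows that the gain on $Z'$ is $e_\epsilon(x)$. $\square$

### 4.2. Indifference in Bias

Fix a class $j$ and a reward $r$. Take $s(u)=r(u)-r\cdot\gamma_j$ and $H=\beta_r$. Let $T_{j,r}$ be the set of indifferent pairs in $R_j$. The next two lemmas treat the cases where this set is nonempty and empty.

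**Lemma 4** *There are rectangular sets $F_1,\ldots,F_p$ that cover $T_{j,r}$ and have the following property. If $(x,b)\in F_i$ and $b(a)>0$, then each $o$ with $x(ao)>0$ has an index $i(o)$ such that $(x_{ao},b_{ao})\in F_{i(o)}$ and*

$$\ell_i(x)=\sum_ox(ao)\big[r(ao)-r\cdot\gamma_j+\ell_{i(o)}(x_{ao})\big].\tag{7}$$

**Proof:** Let $F_i$ be the union of all $Z_\lambda$ with $\lambda(\epsilon)=i$. These sets cover $T_{j,r}$ because indifferent pairs have faithful labelings. For a pair in $Z_\lambda$, take $i(o)=\lambda(ao)$. The conditioned pair lies in $Z_{\lambda(ao\,\cdot)}$, and (7) is (4) at $h=\epsilon$.

Let $F_i^n$ be defined like $F_i$, but with (4) required only for $|h|<n$. Only finitely many labels matter, so $F_i^n$ is rectangular. By König's lemma, $F_i=\bigcap_nF_i^n$. Thus $F_i$ is rectangular. $\square$

The second lemma adapts the classical policy improvement argument (see Puterman, 1994).

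**Lemma 5** *There is a constant $c_{j,r}\ge0$, positive if $T_{j,r}$ is empty, with the following property. For every $(x,b)\in R_j$, some policy $\tau$ that follows $b$ satisfies*

$$\liminf_n\bar r(h_n)\ge r\cdot\gamma_j+c_{j,r}\qquad x\tau\text{-almost surely.}$$

**Proof:** If $T_{j,r}$ is nonempty, take $c_{j,r}=0$ and $\tau=b$.

Otherwise let $D(P)=\sum_a|A_a(P)|$. The functions $E_PD(P_{h_t})$, for $t\ge0$, are continuous and have no common zero on $R_j$. By compactness there are $d$ and $c>0$ such that every pair in $R_j$ has some $t<d$ with $E_PD(P_{h_t})\ge c$.

By (1), $\sum_aA_a(P)=0$ on $R_j$. So some action with $P(a)>0$ has $A_a(P)/P(a)\ge D(P)/2$.

The policy $\tau$ works in periods of $d$ steps. At the start of a period it chooses $t$ as above for the current pair. After $t$ steps it takes an action that maximizes $A_a/P(a)$ for the pair then reached. At all other steps, and on histories impossible under $x$, it draws its action from $b$ conditioned on the history.

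With $P=xb$, the process $\sum_{t\le n}s(u_t)+\beta_r(P_{h_n})$ has bounded increments. Under $x\tau$, its conditional expected increase over each period is at least $c/2$. Since $\beta_r$ is bounded on $\mathcal P$, the strong law for martingales gives the claim with $c_{j,r}=c/(2d)$. $\square$

## 5. Constructing Controllers

Let $J$ be the set of classes that have positive probability under $x_0b_0$. We separate out the rewards for which there is no slack:

$$N=\{r:\ (x_0,b_0)\in G_r\text{ and }T_{j,r}\ne\emptyset\text{ for all }j\in J\}.$$

This is a linear subspace. Indeed, both kinds of advantage are linear in $r$, we have $T_{j,0}=R_j$, and any two nonempty sets $T_{j,r}$ and $T_{j,r'}$ meet by Lemma 2.

Fix a basis of $N$. With $r$ ranging over this basis, define

$$T_j=R_j\cap\bigcap_rT_{j,r},\qquad T=\bigcup_{j\in J}T_j,\qquad \Gamma=\Big\{(x,b):\sum_{j\in J}xb(I_j)=1\Big\}\cap\bigcap_rG_r .$$

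For $j\in J$, the set $T_j$ is nonempty by Lemma 2, and it satisfies the hypotheses of that lemma. The set $\Gamma$ is stable and contains $(x_0,b_0)$. It also contains $R_j$ for each $j\in J$, since $g$ is constant on $R_j$. By Corollary 1 and Lemma 3, $\Gamma$ is a finite union of rectangles on which the gain of every $r\in N$ is independent of $b$.

Make a finite list consisting of these rectangles, those composing each $R_j$ with $j\in J$, and those composing the sets $F_i$ of Lemma 4 for each $j\in J$ and each basis reward.

We now define rounding. For each family of listed policy sides that has a common point, choose one such point. For the empty family choose any point of $B$. Let $Q$ be the finite set of chosen points.

By compactness there is $\delta>0$ such that, for every $b\in B$, the sides within distance $\delta$ of $b$ have a common point. Let $[b]\in Q$ be the point chosen for this family. Then:

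> **(R)** If $(x',b')$ lies in a listed rectangle and $\|b-b'\|\le\delta$, then $(x',[b])$ lies in the same rectangle.

A *table* consists of a length $n\ge1$ and, for each $q\in Q$, a deterministic policy $\tau_q$ that follows $q$. It defines controllers $\sigma_q$. The controller $\sigma_q$ runs $\tau_q$ for a block of $n$ steps, producing a history $h$, and then continues as $\sigma_{[q_h]}$. The idea of restarting from a finite list after each block comes from Chatterjee et al. (2022). Their list is indexed by tuples of sets of hidden states, which a PSR does not have.

For each $q\in Q$, let $\Gamma^q=\{x:(x,q)\in\Gamma\}$. Choose a basis $X_q\subseteq\Gamma^q$ of the span of $\Gamma^q$. Choose $C_0\ge1$ so that, for every $q$, the coordinates of each $z$ in this span have absolute values summing to at most $C_0\|z\|$. Put $\eta=\min(\delta,1/(4C_0))$.

**Definition 3** *A table of length $n$ settles if, for every $q\in Q$ and $x\in X_q$, the pair $(x_{h_n},q_{h_n})$ is within $\eta$ of $T$ with $x\tau_q$-probability at least $1-\eta$.*

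This approximate condition has an exact consequence.

**Theorem 3** *If a table settles, then $r\cdot g(x,\sigma_q)=r\cdot g(x,q)$ for all $r\in N$, $q\in Q$ and $x\in\Gamma^q$.*

**Proof:** It is enough to treat a basis reward $r$. Let

$$\Delta(x,q)=r\cdot g(x,\sigma_q)-r\cdot g(x,q).$$

This extends linearly in $x$ to the span of $X$.

First suppose that $(x,q)\in R_j\cap F_i$, where $j\in J$ and $F_i$ is one of the sets for $j$ and $r$. Along a run of $\sigma_q$, keep track of the conditioned environment, the conditioned policy of the current block, and an index as in Lemma 4. The lemma applies at each step, because each block follows its policy. By (R), rounding preserves membership in the current set $F_i$. Summing (7) shows that the expected partial sums of $r(u_t)-r\cdot\gamma_j$ are bounded. Hence

$$\Delta(x,q)=0\quad\text{whenever }(x,q)\in R_j\cap F_i.\tag{8}$$

Now take any $x\in\Gamma^q$. Since $\Gamma\subseteq G_r$, the actions in a block preserve the expected gain of the conditioned pair. By (R) and the choice of rectangles for $\Gamma$, rounding preserves both this gain and membership in $\Gamma$. Therefore

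$$\Delta(x,q)=\sum_{|h|=n}x(h)\tau_q(h)\,\Delta(x_h,[q_h]).\tag{9}$$

Let $M$ be the largest value of $|\Delta(x,q)|$ with $q\in Q$ and $x\in X_q$. Consider (9) for a pair attaining it. Every term of positive weight has $|\Delta(x_h,[q_h])|\le C_0M$.

Suppose that $(x_h,q_h)$ is within $\eta$ of some $(x',b')\in T_j$, and write $q'=[q_h]$. The pair $(x',b')$ lies in $R_j$ and in some $F_i$. By (R), so does $(x',q')$. Thus $x'\in\Gamma^{q'}$, and $\Delta(x',q')=0$ by (8). It follows that

$$|\Delta(x_h,q')|=|\Delta(x_h-x',q')|\le C_0\eta M.$$

The remaining terms have total weight at most $\eta$. So $M\le2C_0\eta M\le M/2$, and $M=0$. Linearity finishes the proof. $\square$

We can settle and improve at the same time.

**Lemma 6** *For every reward $r$, class $j\in J$ and $\zeta>0$, there is a settling table such that*

$$r\cdot g(x,\sigma_q)\ge r\cdot\gamma_j+c_{j,r}-\zeta\qquad\text{whenever }q\in Q\text{ and }(x,q)\in R_j.$$

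**Proof:** Each set $\{x:(x,q)\in R_j\}$ is compact and convex. When it is nonempty, choose a dominating point $x^q$. Let $C_1$ be a domination constant valid for all $q$.

Let $\kappa>0$ satisfy $(k+1)\kappa\le\eta$. By Lemma 2 there is an $m$ such that every pair in $\Gamma$, run for $m$ steps, ends within $\eta$ of $T$ with probability at least $1-\kappa$.

For each $q$, form a randomized block of length $n+m$. For the first $n$ steps use the policy of Lemma 5 for $(x^q,q)$, or use $q$ if there is no $x^q$. For the last $m$ steps use $q$ conditioned on the history. This block follows $q$. If $n$ is large, each of the following failures has probability at most $\kappa$:

- in environment $x^q$, the average reward of the first $n$ steps is below $r\cdot\gamma_j+c_{j,r}-\zeta/2$;
- in a given environment $x\in X_q$, the final pair is farther than $\eta$ from $T$.

By making all its random choices in advance, we can write the block as a finite mixture of deterministic blocks that follow $q$. There are at most $k+1$ failure probabilities. So for some deterministic block their sum is at most $(k+1)\kappa$. Use that block as $\tau_q$. The resulting table settles.

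The first failure is an event on histories. By domination, its probability is at most $C_1(k+1)\kappa$ in every environment $x$ with $(x,q)\in R_j$. Take $\kappa$ small, and then $n$ much larger than $m$. The expected average reward of a block is then at least $r\cdot\gamma_j+c_{j,r}-\zeta$ in all these environments. By stability and (R), every later block also starts in $R_j$. $\square$

These pieces combine into one construction, which takes a reward $r$, a tolerance $\zeta>0$ and a length $n$.

**Controller Construction**

1. Choose an opening policy $\tau$.
   - (a) If $(x_0,b_0)\in G_r$, let $\tau=b_0$.
   - (b) Otherwise, find a history of positive probability and an action with positive advantage there, for $s=0$ and $H=r\cdot g$. Let $\tau$ take that action at that history, and draw its actions from $b_0$ elsewhere.
2. For each $j\in J$, take a table from Lemma 6.
3. Run $\tau$ for $n$ steps, producing $h$.
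4. Choose $j\in J$ with $R_j$ nearest to $((x_0)_h,(b_0)_h)$. Continue forever with the controller $\sigma_{[(b_0)_h]}$ of table $j$.

In step 1(b) a positive advantage exists because the advantages at any history sum to zero, as $g(SP)=g(P)$. The only randomness is in the first $n$ steps. So the result is a finite mixture of controllers, which may act arbitrarily on impossible histories.

**Theorem 4 (Main theorem)** *For every environment $x_0$ of finite rank and every policy $b_0$ of finite rank, there are at most $|\mathcal U|$ controllers $\sigma^i$ and weights $\alpha_i\ge0$ summing to one such that*

$$g(x_0,b_0)=\sum_i\alpha_i\,g(x_0,\sigma^i).$$

**Proof:** Let $y=g(x_0,b_0)$. Let $K$ be the set of frequency vectors of finite mixtures of controllers that lie in $y+N^\perp$. This set is convex. We show that $y\in K$.

Run the construction for a reward $r$, and let $z_n$ be the resulting frequency vector. Put $P=x_0\tau$. The policy $\tau$ is bounded by a multiple of $b_0$, so it follows $b_0$ and $P\ll x_0b_0$.

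For $r'\in N$, Theorem 3 and (R) give

$$r'\cdot z_n=\sum_{|h|=n}P(h)\;r'\cdot g\big((x_0)_h,(b_0)_h\big)=r'\cdot y,$$

where the last equality holds because $(x_0,b_0)\in G_{r'}$. Thus $z_n\in K$. In particular, $K$ is nonempty.

By Lemma 1, the pair in step 4 approaches $R_j$ almost surely on $I_j$. The sets $R_j$ are disjoint and compact, so for large $n$ the right class is chosen. If $(x',b')$ is a nearest point of $R_j$, then (R) eventually places $(x',[(b_0)_h])$ in $R_j$, and Lemma 6 applies to it. Replacing $x'$ by $(x_0)_h$ changes the gain of any controller by at most $\|r\|_\infty\|x'-(x_0)_h\|$. Hence

$$\liminf_n\,r\cdot z_n\ \ge\ r\cdot g(x_0,\tau)+\sum_{j\in J}P(I_j)\,c_{j,r}-\zeta.\tag{10}$$

Suppose that $r\notin N$. If step 1(b) applies, then $r\cdot g(x_0,\tau)>r\cdot y$. Otherwise $\tau=b_0$ and some $j\in J$ has $T_{j,r}=\emptyset$, so $P(I_j)c_{j,r}>0$. In either case, taking $\zeta$ small in (10) yields a point $z\in K$ with $r\cdot z>r\cdot y$.

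If $y\notin K$, then separation inside $y+N^\perp$ gives a nonzero $r\in N^\perp$ with $r\cdot z\le r\cdot y$ for all $z\in K$. This weak form of separation does not require $K$ to be closed. Such an $r$ is not in $N$, which contradicts the previous paragraph.

So $y\in K$. Frequency vectors lie in a simplex of dimension $|\mathcal U|-1$, and Carathéodory's theorem gives the bound on the number of controllers. $\square$

Main and Randour (2025) also use hyperplane separation to obtain exact mixtures. Here Theorem 3 is what allows the argument to stay within finite memory.

**Corollary 2** *In a linear PSR, for every reward and every linear policy, some controller has at least the same gain. If some linear policy is optimal, or merely optimal among linear policies, then so is some controller.*

**Proof:** Take the best controller in the mixture. $\square$

**Corollary 3** *Finite mixtures of controllers can also match each of the following exactly:*

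1. *the expected limiting frequencies of all sequences up to any given length;*
2. *the discounted frequencies $(1-\xi)\sum_{t\ge1}\xi^{t-1}\Pr(u_t=u)$, for any given $\xi\in(0,1)$.*

**Proof:** For the first claim, append a window of recent pairs to each observation, and let the policy ignore it. Both ranks stay finite. A controller for the enlarged environment gives one for the original environment by storing the window.

For the second, add a new observation $\langle u\rangle$ for each $u\in\mathcal U$. At each step, after the pair $u$ has been determined, the environment freezes with probability $1-\xi$. It then reports $\langle u\rangle$ at this step and all later steps. Let the policy take a fixed action after a freeze. Both ranks stay finite, and the expected limiting frequency of the observation $\langle u\rangle$ is the discounted frequency of $u$. Apply Theorem 4 and restrict the controllers to the original observations. $\square$

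## 6. Examples

Three examples mark the limits of the theorem. The first two use a rotating state, as in the probability clock of Jaeger (2000).

**The policy must have finite rank.** This example uses the rotation test for equality of Ambainis and Watrous (2002). The environment holds an integer $z$, initially $1$. The actions *up* and *down* move $z$ by one, in the named direction with probability $3/4$ and in the other direction otherwise. The move is observed.

The action *claim* produces *win* with probability $(1+\cos z\phi)/2$, where $\phi/\pi$ is irrational. A win earns reward one and resets $z$ to $1$. A failed claim makes the environment output *lose* forever. There are no other rewards.

Until a claim fails, all predictions are linear in $(1,\cos z\phi,\sin z\phi)$. So the rank is at most four. A policy that steers $z$ to zero and then claims takes three steps per win on average, and has gain $1/3$.

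Every controller has gain zero. Suppose that from some controller state, with $z=1$, a win is almost sure. Every sequence of moves has positive probability, so the first claim can only be made at $z=0$. The controller therefore never claims during an initial run of upward moves. Two such runs, of lengths $i<i'$, lead to the same controller state. Some continuation of the shorter run ends in a claim at $z=0$. The same continuation of the longer run ends in a claim at $z=i'-i\ne0$, a contradiction.

So the probability of a further win is bounded away from one over the finitely many controller states, and the number of wins is almost surely finite. By Theorem 4, *every linear policy, of any rank, also has gain zero*. Linear policies are therefore not nearly optimal in every linear PSR.

**The ranks do not bound the size of the controller.** Fix $p\ge3$ and let the actions be $\pm1$. Whatever the action, the environment outputs *tick* with probability $1-\kappa$ and *ask* with probability $\kappa$. After $z$ ticks and an ask, the next action $a$ wins with probability $(1+a\cos(2\pi z/p))/2$, and the count restarts.

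Consider the policy that answers $+1$ with probability $(1+\cos(2\pi z/p))/2$. Both it and the environment have rank at most five. As $\kappa\to0$, its probability of winning a round tends to $3/4$.

Now take a controller with fewer than $p$ states, started in any state. Its answer is an eventually periodic function of $z$, with period less than $p$. The correlation of this answer with $\cos(2\pi z/p)$ tends to zero as $\kappa\to0$, so its winning probability tends to $1/2$. There are finitely many such controllers, and the lengths of rounds do not depend on the policy. For small $\kappa$, matching the linear policy therefore takes at least $p$ states.

**The environment must have finite rank.** Take two actions. At step $t$, let the environment output *lose* if the history and current action are consistent with some controller of at most $\log t$ states. Otherwise let it output *win*, with reward one. Every controller has gain zero.

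The uniformly random policy has rank one. It agrees with a given controller for $t$ steps with probability $2^{-t}$, and only $e^{o(t)}$ controllers are relevant at step $t$. By the Borel–Cantelli lemma, its gain is one.

## 7. Conclusion

We have shown that linear policies and finite mixtures of deterministic controllers achieve the same expected long-run frequencies in every linear PSR. In particular, neither continual randomization in a finite-state controller nor finite-dimensional quantum memory can enlarge this set. A linear policy can still be arbitrarily more compact than any controller that matches it.

Our proof establishes existence and does not give an algorithm for finding the controllers. Two other questions remain open. The first is whether the theorem extends to rewards that depend on a hidden state, which Chatterjee et al. (2022) allow in their approximate result for POMDPs. The second is whether a randomized finite-state controller can reproduce the whole distribution of the limiting frequencies, and not only their mean. That distribution is what a learner sees from a single history.
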